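\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Value Functions of Markov Decision Processes\\ with Infinitely Many Actions or States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which functions of the discount factor are values of Markov decision processes with bounded payoffs
when the action sets, the state space, or both may be infinite.
When the action sets are unrestricted, three states implement every function that finitely many states do, and two states do not.
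\end{abstract}

\section{Introduction}

The discounted value of a Markov decision process (MDP) depends on the discount factor $\lambda$,
and one would like to know which forms this dependence can take.
Lehrer, Solan, and Solan (2016) settled the question for finitely many states and finitely many actions.
In that case the value functions form the set $Max\calF$ of finite maxima of real rational functions
whose poles in the closed unit disc are simple and are roots of unity.
Once either finiteness assumption is dropped, the value need not be piecewise rational,
and the results we are aware of give necessary conditions only.
For example, with finitely many states and arbitrary action sets the normalized value $(1-\lambda)v_\lambda$ converges as $\lambda\to1$
(see Renault, 2011), and it is definable in an o-minimal structure whenever the data are (Bolte, Gaubert, and Vigeral, 2015).

In this paper we remove the two assumptions, separately and together, and obtain an exact characterization in each case.
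With finitely many states, the normalized values are the sums of
a bounded convex function of $\lambda$ and a bounded convex function of the horizon $\frac1{1-\lambda}$, both with finite slope at $\lambda=0$.
All these functions, and in particular all functions in $Max\calF$, are implemented with three states.
With countably many states, the values are the functions of order $O(\frac1{1-\lambda})$
that become convex and nondecreasing when a multiple of $\frac1{1-\lambda}$ is added, whether or not the action sets are required to be finite.

\section{The Model and the Main Theorem}

\begin{definition}
A \emph{Markov decision process} consists of
\begin{itemize}
\item a finite or countable set of states $S$ and an initial distribution $\mu\in\Delta(S)$;
\item a nonempty set of actions $A(s)$, of any cardinality, for each $s\in S$;
\item payoffs $r(s,a)\in\dR$, bounded uniformly in $s\in S$ and $a\in A(s)$;
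\item transition probabilities $q(\cdot\mid s,a)\in\Delta(S)$.
\end{itemize}
\end{definition}

A \emph{strategy} $\sigma$ selects an available action after each finite history.%
\footnote{Allowing randomized strategies does not change the value.}
The \emph{value function} of the MDP is the function on $[0,1)$ given by
\[ \lambda\mapsto v_\lambda(\mu):=\sup_\sigma \mathbf{E}_{\mu,\sigma}\Bigl[\sum_{t=1}^\infty\lambda^{t-1}r(s_t,a_t)\Bigr]. \]
We use the following standard facts (Blackwell, 1965; Puterman, 1994, Section 6.2).
We have $v_\lambda(\mu)=\sum_s\mu(s)v_\lambda(s)$, where $(v_\lambda(s))_{s\in S}$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
v_\lambda(s)=\sup_{a\in A(s)}\Bigl(r(s,a)+\lambda\sum_{s'\in S}q(s'\mid s,a)v_\lambda(s')\Bigr),\qquad s\in S.
\end{equation}
A stationary strategy that attains the supremum in every state is optimal.
Adding a constant $c$ to all payoffs adds $\frac c{1-\lambda}$ to the value function.

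\begin{notation}
(i) $\calG$ is the set of functions $w:[0,1)\to\dR$ that satisfy
\[ (1-\lambda)w(\lambda)=g(\lambda)+h\bigl(\tfrac1{1-\lambda}\bigr) \]
for some bounded, convex, and locally Lipschitz%
\footnote{For a convex function this says only that the right derivative at the left endpoint is finite.}
functions $g:[0,1)\to\dR$ and $h:[1,\infty)\to\dR$.

\noindent (ii) $\calH$ is the set of functions $w:[0,1)\to\dR$ such that $(1-\lambda)w(\lambda)$ is bounded and,
for some $c\geq0$, the function $w(\lambda)+\frac c{1-\lambda}$ is convex and nondecreasing.
\end{notation}

One of the inclusions that we need is elementary.

\begin{proposition}\label{prop:easy}
The value function of every MDP is in $\calH$.
\end{proposition}

\begin{proof}
If $|r|\leq c$, then $v_\lambda(\mu)+\frac c{1-\lambda}$ is a supremum of power series with coefficients in $[0,2c]$.
Each of them is convex, nondecreasing, and between $0$ and $\frac{2c}{1-\lambda}$, and hence so is the supremum.
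\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $w:[0,1)\to\dR$.
\begin{enumerate}
\item[a)] $w$ is the value function of an MDP with finitely many states if and only if $w\in\calG$.
The MDP can then be chosen to have three states, a deterministic initial state, compact action sets, and continuous payoffs and transitions.
\item[b)] Some functions in $\calG$ are not the value function of any MDP with at most two states.
\item[c)] $w$ is the value function of an MDP if and only if $w\in\calH$.
The MDP can then be chosen to have finite action sets and deterministic transitions.
\end{enumerate}
\end{theorem}

The sets of value functions are therefore those in the table below, whose upper left entry is the theorem of Lehrer, Solan, and Solan (2016).
\begin{center}
\begin{tabular}{l|cc}
 & finite action sets & arbitrary action sets\\ \hline
finitely many states & $Max\calF$ & $\calG$\\
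countably many states & $\calH$ & $\calH$
\end{tabular}
\end{center}

It will be convenient to have a local description of $\calG$. For $k\geq0$ set
\[ \lambda_k:=1-2^{-k},\qquad J_k:=[\lambda_k,\lambda_{k+1}],\qquad I_k:=[\lambda_k,\lambda_{k+2}]. \]
The interiors of the intervals $I_k$ cover $(0,1)$.
We say that a nonnegative sequence $(c_k)_{k\geq0}$ \emph{controls} a function $u:[0,1)\to\dR$ if, for every $k$,
\[ u\text{ is $2^kc_k$-Lipschitz on }I_k\quad\text{and}\quad u(\lambda)+\tfrac124^kc_k\lambda^2\text{ is convex on }I_k. \]
We will compensate for the lack of convexity on $I_k$ by the function
\[ \chi_k(\lambda):=\frac{1-\lambda}{1-p_k\lambda},\qquad\text{where } p_k:=1-2^{-k-1}. \]
It takes values in $(0,1]$, and its derivatives are
$\chi_k'=-\frac{1-p_k}{(1-p_k\lambda)^2}$ and $\chi_k''=-\frac{2p_k(1-p_k)}{(1-p_k\lambda)^3}$.
Thus $\chi_k$ is decreasing and concave, and $|\chi_k'|\leq\frac1{1-\lambda}$.
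Since $1-p_k\lambda\leq\frac32 2^{-k}$ on $I_k$,
\begin{equation}\label{eq:chi}
\chi_k'\leq-\tfrac17 2^k\quad\text{and}\quad\chi_k''\leq-\tfrac17 4^k\qquad\text{on }I_k.
\end{equation}

\begin{lemma}\label{lem:control}
$w\in\calG$ if and only if $u(\lambda):=(1-\lambda)w(\lambda)$ is controlled by a summable sequence.
\end{lemma}

\begin{proof}
Let $w\in\calG$. It suffices to control each of the two summands of $u$.
The difference quotients of $g$ on $I_k$ lie between $g'_+(0)$ and the slope of its chord over $J_{k+2}$.
Hence $g$ is controlled by $2^{-k}|g'_+(0)|+8|g(\lambda_{k+3})-g(\lambda_{k+2})|$.
This sequence is summable, because $g$ is bounded and is monotone near $1$.

The function $h$ is nonincreasing, being convex and bounded on a half-line. Set $m_k:=-h'_+(2^k)$.
On $I_k$ the function $h(\frac1{1-\lambda})$ is a maximum of functions $a-\frac m{1-\lambda}$ with $0\leq m\leq m_k$.
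Their first and second derivatives on $I_k$ are bounded by $16\cdot4^km_k$ and $128\cdot8^km_k$ in absolute value.
Hence $h(\frac1{1-\lambda})$ is controlled by $128\cdot2^km_k$,
which is summable because $2^{k-1}m_k\leq h(2^{k-1})-h(2^k)$ for $k\geq1$.

Conversely, let a summable sequence $(c_k)$ control $u$. Then $u$ is locally Lipschitz and bounded.
The function $h(\tau):=7\sum_k\frac{c_k}{p_k+(1-p_k)\tau}$ is bounded, convex, and Lipschitz on $[1,\infty)$,
and $h(\frac1{1-\lambda})=7\sum_kc_k\chi_k(\lambda)$.
By (\ref{eq:chi}), $g:=u-7\sum_kc_k\chi_k$ is convex on every $I_k$, and hence on $[0,1)$.
\end{proof}

\section{Markov Decision Processes with Finitely Many States}

In this section we prove the two directions of Theorem \ref{thm:main}(a).

\begin{theorem}\label{thm:necessary}
The value function of every MDP with finitely many states is in $\calG$.
\end{theorem}

\begin{theorem}\label{thm:three}
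Every $w\in\calG$ is the value function of an MDP with three states, a deterministic initial state, compact action sets,
and continuous payoffs and transitions.
\end{theorem}

\subsection{Increasing sequences of convex functions}

The finiteness of $S$ enters the proof of Theorem \ref{thm:necessary} mainly through the next lemma, in which $|\cdot|$ is the Euclidean norm.
The potential $\Phi$ in its proof is a version of the mean width,
which Manselli and Pucci (1991) and Daniilidis, David, Durand-Cartagena, and Lemenant (2015) used to bound the length of descent curves.
A related estimate for nested convex sets in the plane appears in Balasundaram, Mahendran, and Vaze (2026).

\begin{lemma}\label{lem:convex}
For every integer $m\geq0$ and every $\eta>0$ there is a constant $C(m,\eta)>0$ with the following property.
If $Y\subseteq\dR^m$ is compact and convex, $f_0\leq f_1\leq\dots\leq f_N$ are convex $1$-Lipschitz functions on $Y$,
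and $y_1,\dots,y_N\in Y$, then
\[ \sum_{j=1}^N(f_j-f_{j-1})(y_j)\leq\eta\sum_{j=1}^{N-1}|y_{j+1}-y_j|+C(m,\eta)\max_Y(f_N-f_0). \]
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ the sum telescopes. Let $m\geq1$, and set
\[ \Gamma:=\max_Y(f_N-f_0),\qquad C':=C(m-1,\tfrac\eta3),\qquad\rho:=\min\{\tfrac12,\tfrac\eta{30C'}\}. \]
We call $(f_j-f_{j-1})(y_j)$ the \emph{gain} of the index $j$.

Extend $f_j$ to $\dR^m$ by $f_j(x):=\min_{y\in Y}(f_j(y)+|x-y|)$.
The extensions are convex, $1$-Lipschitz, and nondecreasing in $j$.
Moreover, $f_N-f_0\leq\Gamma$, and $f_j(x)-|x|$ is bounded.
Convolution with a smooth probability density supported in a small ball preserves these properties and changes the gains arbitrarily little.
We may therefore assume that the $f_j$ are differentiable. Define
\[ \Phi(f):=\int_{|p|\leq1}\ \inf_{x\in\dR^m}\bigl(f(x)-p\cdot x\bigr)\,dp. \]
Then $\Phi(f_j)$ is finite and nondecreasing in $j$, and $\Phi(f_N)-\Phi(f_0)\leq2^m\Gamma$.

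We split $\{1,\dots,N\}$ into consecutive blocks. Suppose that a block starts at the index $a$.
Write $f:=f_{a-1}$, and translate so that $y_a=0$, which does not affect differences of $\Phi$. The function
\[ \omega(R):=\min_{|e|=1}\frac{f(Re)+f(-Re)-2f(0)}R \]
is continuous, tends to $0$ as $R\to0$, and tends to $2$ as $R\to\infty$.
Fix $R>0$ with $\omega(R)=\rho^2$, and a unit vector $e$ that attains the minimum.
Let $b$ be the first index $j\geq a$ that violates one of the conditions
\begin{equation}\label{eq:quiet}
|y_j|\leq\rho R,\qquad\max_{|x|\leq R}(f_j-f)(x)\leq\rho^2R,
\end{equation}
with $b:=N+1$ if there is none. Set $\Lambda:=\sum_{j=a}^{b-2}|y_{j+1}-y_j|$.

\medskip\noindent\emph{Step 1: The gains before $b$.} We claim that
\begin{equation}\label{eq:block}
\sum_{j=a}^{b-1}(f_j-f_{j-1})(y_j)\leq\tfrac{2\eta}3\Lambda+C'\min\{\rho^2R,\Gamma\}.
\end{equation}
We may assume that $b>a$. By the choice of $R$ and $e$ there is $\kappa\in\dR$ with $f(\pm Re)=f(0)\pm\kappa R+\frac12\rho^2R$.
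For $a-1\leq j<b$, $|x|\leq2\rho R$, and $p=\nabla f_j(x)$ we have
\[ f(0)\pm\kappa R+\tfrac32\rho^2R\geq f_j(\pm Re)\geq f_j(x)+p\cdot(\pm Re-x)\geq f(0)-4\rho R\pm R\,p\cdot e. \]
Thus these functions are almost affine in the direction $e$:
\begin{equation}\label{eq:flat}
|\nabla f_j(x)\cdot e-\kappa|\leq5\rho,\qquad a-1\leq j<b,\quad|x|\leq2\rho R.
\end{equation}
Let $Y':=\{x\perp e\colon|x|\leq\rho R\}$. For $a\leq j<b$ write $y_j=x_j+z_je$ with $x_j\in Y'$ and $|z_j|\leq\rho R$,
and set $z_{a-1}:=z_a=0$. Define convex $1$-Lipschitz functions on $Y'$ by
\[ \varphi_j(x):=f_j(x+z_je)-\kappa z_j+5\rho\sum_{i=a}^j|z_i-z_{i-1}|,\qquad a-1\leq j<b. \]
By (\ref{eq:flat}), for every $x\in Y'$,
\begin{align*}
(\varphi_j-\varphi_{j-1})(x)&\geq(f_j-f_{j-1})(x+z_je)\geq0,\qquad a\leq j<b,\\
(\varphi_{b-1}-\varphi_{a-1})(x)&\leq\min\{\rho^2R,\Gamma\}+10\rho\Lambda.
\end{align*}
In particular, $(\varphi_j-\varphi_{j-1})(x_j)$ is at least the gain of $j$.
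Since $10\rho C'\leq\frac\eta3$, the induction hypothesis applied to $(\varphi_j)$ and $(x_j)$ yields (\ref{eq:block}).

\medskip\noindent\emph{Step 2: The end of the block.} There are three cases.
\begin{itemize}
\item[(i)] $b=N+1$. The block is $\{a,\dots,N\}$. Its total gain is at most $\eta\Lambda+C'\Gamma$.
\item[(ii)] $b\leq N$ and $|y_b|>\rho R$. Then $b>a$, and the block is $\{a,\dots,b-1\}$.
The sum $\Lambda':=\sum_{j=a}^{b-1}|y_{j+1}-y_j|$ exceeds $\rho R$, so that $C'\rho^2R\leq\frac\eta3\Lambda'$.
The total gain is at most $\eta\Lambda'$.
\item[(iii)] $b\leq N$, $|y_b|\leq\rho R$, and $\Delta:=\max_{|x|\leq R}(f_b-f)(x)>\rho^2R$. The block is $\{a,\dots,b\}$.
The gain of $b$ is at most $\Delta$, so the total gain is at most $\eta\Lambda+(C'+1)\Delta$.
\end{itemize}

\noindent\emph{Step 3: In case (iii) the potential grows in proportion to $\Delta$.}
Let $Q$ be the convex hull of $\{\nabla f(x)\colon|x|\leq R\}$. For every unit vector $e'$, convexity gives
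\[ \bigl(\nabla f(Re')-\nabla f(-Re')\bigr)\cdot e'\geq\omega(R)=\rho^2. \]
Hence for every hyperplane there is a point of $Q$ at distance at least $\rho^2/2$ from it.
Choosing the vertices of a simplex one at a time, we see that the volume of $Q$ is at least $(\rho^2/2)^m/m!$.

Let $x^*$ attain the maximum that defines $\Delta$, and let $p^*:=\nabla f_b(x^*)$. For all $x\in\dR^m$ and $p'\in Q$,
\begin{align*}
f_b(x)&\geq f(x^*)+\Delta+p^*\cdot(x-x^*),\\
f_b(x)\geq f(x)&\geq f(x^*)-4R+p'\cdot(x-x^*).
\end{align*}
Indeed, the last inequality holds for $p'=\nabla f(x')$ with $|x'|\leq R$, because $|x'-x^*|\leq2R$, and it is preserved by convex combinations.
Let $\theta:=\rho^2/16$ and $p:=(1-\theta)p^*+\theta p'$. Since $(1-\theta)\Delta-4\theta R\geq\Delta/2$, averaging the two lines gives
\[ \inf_x\bigl(f_b(x)-p\cdot x\bigr)\geq f(x^*)-p\cdot x^*+\tfrac\Delta2\geq\inf_x\bigl(f(x)-p\cdot x\bigr)+\tfrac\Delta2. \]
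These vectors $p$ form the subset $(1-\theta)p^*+\theta Q$ of the unit ball. Consequently,
$\Phi(f_b)-\Phi(f_{a-1})\geq\gamma\Delta$, where $\gamma:=(\theta\rho^2/2)^m/(2\,m!)$.

\medskip
We now sum over the blocks. The term $|y_{j+1}-y_j|$ is used only by the block that contains $j$, and case (i) occurs at most once.
By Step 3, the numbers $\Delta$ add up to at most $2^m\Gamma/\gamma$.
The lemma follows with $C(m,\eta):=C'+2^m(C'+1)/\gamma$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:necessary}}\label{sec:necessary}

Consider an MDP with $n$ states, and assume without loss of generality that $|r|\leq1$.
Identify each action with the vector $(r(s,a),q(\cdot\mid s,a))\in\dR^{n+1}$, and replace each action set by its closure.
This does not change (\ref{eq:bellman}), and now for every $\alpha\in[0,1)$ there is an $\alpha$-discounted optimal stationary strategy.
Let $r_\alpha$ be its payoff vector and $P_\alpha$ its transition matrix.
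Below $\|\cdot\|$ is the maximum norm, and inequalities between vectors are coordinatewise. Set
\[ u(\lambda):=\bigl((1-\lambda)v_\lambda(s)\bigr)_{s\in S}\in[-1,1]^n,\qquad G_\alpha(\lambda):=(1-\lambda)(I-\lambda P_\alpha)^{-1}r_\alpha. \]
Then $G_\alpha\leq u$ on $[0,1)$, with equality at $\alpha$. Differentiation gives
\begin{equation}\label{eq:derivatives}
G_\alpha'(\lambda)=(P_\alpha-I)(I-\lambda P_\alpha)^{-2}r_\alpha,\qquad
G_\alpha''(\lambda)=2P_\alpha(I-\lambda P_\alpha)^{-1}G_\alpha'(\lambda).
\end{equation}
The matrix $\Pi_\alpha:=(1-\alpha)P_\alpha(I-\alpha P_\alpha)^{-1}$ is stochastic,
and $\Pi_\alpha-I=(P_\alpha-I)(I-\alpha P_\alpha)^{-1}$. Hence
\[ D_\alpha:=(1-\alpha)G_\alpha'(\alpha)=(\Pi_\alpha-I)u(\alpha),\qquad\|D_\alpha\|\leq2. \]

\medskip\noindent\emph{Step 1: The variation of $u$ yields a controlling sequence.}
By (\ref{eq:derivatives}), $\|G_\alpha''(\lambda)\|\leq\frac2{1-\lambda}\|G_\alpha'(\lambda)\|$.%
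\footnote{Feinberg and He (2026) prove inequalities of this type for the unnormalized payoff.}
Gronwall's inequality implies that whenever $\frac14\leq\frac{1-\lambda}{1-\alpha}\leq4$,
\begin{equation}\label{eq:gronwall}
\|G_\alpha'(\lambda)\|\leq\frac{16\|D_\alpha\|}{1-\alpha},\qquad\|G_\alpha''(\lambda)\|\leq\frac{128\|D_\alpha\|}{(1-\alpha)^2}.
\end{equation}
Let $d_k:=\sup_{\alpha\in I_k}\|D_\alpha\|$. On $I_k$ we have $u=\max_{\alpha\in I_k}G_\alpha$.
By (\ref{eq:gronwall}), the sequence $(2048d_k)$ controls every coordinate of $u$, and therefore it controls $(1-\lambda)v_\lambda(\mu)$.
In view of Lemma \ref{lem:control}, we need to show that $\sum_kd_k<\infty$.

As $d_k\leq2$, the function $u$ is locally Lipschitz.
If it is differentiable at $\alpha\in(0,1)$, then $u'(\alpha)=G_\alpha'(\alpha)=\frac{D_\alpha}{1-\alpha}$,
because every coordinate of $u-G_\alpha$ is minimal at $\alpha$. Hence
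\[ \ell_k:=\sum_{s\in S}\int_{J_k}|u_s'(\lambda)|\,d\lambda\leq2n. \]
Let $k\geq1$ and $\alpha\in I_k$. Choose a coordinate $s$ of $D_\alpha$ of maximal absolute value,
and let $\beta:=\alpha\pm\frac{1-\alpha}{128}$, with the sign of that coordinate.
By $u\geq G_\alpha$, Taylor's formula, and (\ref{eq:gronwall}),
\[ u_s(\beta)-u_s(\alpha)\geq\tfrac1{128}\|D_\alpha\|-\tfrac1{256}\|D_\alpha\|. \]
Thus $d_k\leq256(\ell_{k-1}+\ell_k+\ell_{k+1}+\ell_{k+2})$, and it suffices to bound $L_N:=\sum_{k<N}\ell_k$ uniformly in $N$.

\medskip\noindent\emph{Step 2: When a coordinate of $u$ rises, $u$ is separated from its distant future.}
Let $\alpha<\beta$. By (\ref{eq:bellman}), $v_\beta\geq r_\alpha+\beta P_\alpha v_\beta$, while $v_\alpha=r_\alpha+\alpha P_\alpha v_\alpha$. Hence
\[ (I-\alpha P_\alpha)(v_\beta-v_\alpha)\geq(\beta-\alpha)P_\alpha v_\beta. \]
Multiplying by the nonnegative matrix $(1-\alpha)(1-\beta)(I-\alpha P_\alpha)^{-1}$ we obtain
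$(1-\alpha)u(\beta)-(1-\beta)u(\alpha)\geq(\beta-\alpha)\Pi_\alpha u(\beta)$, that is,
\begin{equation}\label{eq:future}
(\Pi_\alpha-I)u(\beta)\leq\frac{1-\beta}{\beta-\alpha}\bigl(u(\beta)-u(\alpha)\bigr).
\end{equation}
Let $e_k:=\sup_{\alpha\in J_k}\|D_\alpha^+\|$, where $D_\alpha^+$ is the positive part of $D_\alpha$,
and choose $\alpha_k\in J_k$ with $\|D_{\alpha_k}^+\|\geq e_k/2$.
Let $K_k$ be the closed convex hull of $\{u(\beta)\colon\beta\geq\lambda_k\}$, and fix an integer $T\geq2$.
If $\beta\in J_{k+i}$ with $i\geq T$, then
$\frac{1-\beta}{\beta-\alpha_k}\leq4\cdot2^{-i}$ and $\|u(\beta)-u(\alpha_k)\|\leq\ell_k+\dots+\ell_{k+i}$.
By (\ref{eq:future}) and linearity, for every $z\in K_{k+T}$ all coordinates of $(\Pi_{\alpha_k}-I)z$ are at most
\[ \delta_k:=4\sum_{j=0}^\infty2^{-\max\{j,T\}}\ell_{k+j}. \]
Since $D_{\alpha_k}=(\Pi_{\alpha_k}-I)z+(\Pi_{\alpha_k}-I)(u(\alpha_k)-z)$, it follows that
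\begin{equation}\label{eq:separation}
e_k\leq2\delta_k+4\dist\bigl(u(\alpha_k),K_{k+T}\bigr),
\end{equation}
where the distance is Euclidean.

\medskip\noindent\emph{Step 3: Summation.}
We have $\sum_{k<N}\ell_{k+j}\leq L_N+2nj$, and so
\[ \sum_{k<N}\delta_k\leq4(T+2)2^{-T}L_N+16n. \]
Fix $\eta>0$. For each $i\in\{0,\dots,T-1\}$ apply Lemma \ref{lem:convex} to $Y=[-1,1]^n$,
the functions $f_j=\dist(\cdot,K_{i+jT})$, and the points $y_j=u(\alpha_{i+(j-1)T})$ with $i+(j-1)T<N$.
Here $f_{j-1}(y_j)=0$ and $\sum_j|y_{j+1}-y_j|\leq L_N$. Summing over $i$ we get
\[ \sum_{k<N}\dist\bigl(u(\alpha_k),K_{k+T}\bigr)\leq T\bigl(\eta L_N+2\sqrt n\,C(n,\eta)\bigr). \]
Finally, $|u_s'|=2(u_s')^+-u_s'$ and $\int_{J_k}(u_s')^+\leq e_k$. Together with (\ref{eq:separation}) this gives
\[ L_N\leq2n+2n\sum_{k<N}e_k\leq2n\bigl(8(T+2)2^{-T}+4T\eta\bigr)L_N+C'', \]
where $C''$ depends only on $n$, $T$, and $\eta$.
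Choose $T$, and then $\eta$, so that the coefficient of $L_N$ on the right is at most $\frac12$.
Then $L_N\leq2C''$ for every $N$, and Theorem \ref{thm:necessary} is proved.

\subsection{The proof of Theorem \ref{thm:three}}

As in Vigeral's (2013) construction of a game with oscillating values,
we start from the desired value and design one action for each discount factor.
Our actions are the supporting lines of two concave functions.

\begin{lemma}\label{lem:envelope}
Let $Z:[0,1)\to(0,\infty)$ be concave and nonincreasing. There is a compact set $E\subseteq[0,\infty)\times[0,1]$ such that
$x\inf Z\leq1-p$ for all $(x,p)\in E$, and
\[ \frac1{Z(\lambda)}=\max_{(x,p)\in E}\frac x{1-p\lambda},\qquad\lambda\in[0,1). \]
\end{lemma}

\begin{proof}
At every point of $[0,1)$ the function $Z$ has a supporting line $a-b\lambda\geq Z(\lambda)$ with $b\geq0$.
It satisfies $a\geq Z(0)>0$ and $a-b\geq\inf Z\geq0$. Let $E$ be the closure of the set of the corresponding pairs $(\frac1a,\frac ba)$.
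\end{proof}

\begin{lemma}\label{lem:quotient}
Let $W(\lambda)=\sum_i\frac{b_i}{1-\zeta_i\lambda}$, where $b_i>0$, $\sum_ib_i<\infty$, and $\zeta_i\in(0,1]$.
Let $Z:[0,1)\to[1,\infty)$ be concave and nonincreasing.
Then $W/Z$ is the value function of an MDP with the properties listed in Theorem \ref{thm:three}.
\end{lemma}

\begin{proof}
We have $W(\lambda)=W(0)+\lambda V(\lambda)$, where $V:=\sum_ib_it_i$ and $t_i:=\frac{\zeta_i}{1-\zeta_i\lambda}$.
Since $V'=\sum_ib_it_i^2$ and $V''=2\sum_ib_it_i^3$, the Cauchy--Schwarz inequality gives $2(V')^2\leq VV''$.
Hence $1/V$ is concave and nonincreasing.
Let $E_1$ and $E_2$ be the sets that Lemma \ref{lem:envelope} assigns to $1/V$ and to $Z$, respectively.
Since $Z\geq1$, we have $x+p\leq1$ on $E_2$. Consider the following MDP, with initial state $2$.
\begin{itemize}
\item State $0$ is absorbing, with payoff $0$.
\item In state $1$ the action set is $E_1$. The action $(x,p)$ pays $x$.
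The process stays in state $1$ with probability $p$, and otherwise moves to state $0$.
\item In state $2$ the action set is $E_2$. The action $(x,p)$ pays $xW(0)$.
The process stays in state $2$ with probability $p$, moves to state $1$ with probability $x$, and otherwise moves to state $0$.
\end{itemize}
By the choice of $E_1$ and $E_2$,
\[ V=\max_{(x,p)\in E_1}(x+\lambda pV),\qquad
\frac WZ=\max_{(x,p)\in E_2}\Bigl(xW(0)+\lambda xV+\lambda p\frac WZ\Bigr). \]
Thus $(0,V,W/Z)$ solves (\ref{eq:bellman}).
\end{proof}

It remains to show that every $w\in\calG$ has the form $W/Z$ after a constant is added to the payoffs.
By Lemma \ref{lem:control}, $(1-\lambda)w(\lambda)$ is controlled by a summable sequence $(c_k)$, which we may take to be positive. Set
\[ B:=1+\sum_kc_k,\qquad\Psi:=1+\sum_kc_k\chi_k,\qquad U(\lambda):=(1-\lambda)w(\lambda)+M, \]
where the constant $M$ is so large that $U\geq100B$. Then $1\leq\Psi\leq B$, and on $I_k$ we have
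\[ -4B2^k\leq\Psi'\leq-\tfrac172^kc_k,\qquad\Psi''\leq-\tfrac174^kc_k. \]

We claim that $\Psi/U$ is concave. Let $\alpha$ be an interior point of $I_k$.
Since $(c_k)$ controls $U$, there is $\xi$ with $|\xi|\leq2^kc_k$ such that
\[ U(\lambda)\geq\pi(\lambda):=U(\alpha)+\xi(\lambda-\alpha)-\tfrac124^kc_k(\lambda-\alpha)^2,\qquad\lambda\in I_k. \]
Hence $\Psi/U\leq\Psi/\pi$ near $\alpha$, with equality at $\alpha$. At the point $\alpha$,
\begin{align*}
U\cdot\Bigl(\frac\Psi\pi\Bigr)''&=\Psi''-\frac{2\Psi'\xi}U+\frac{4^kc_k\Psi}U+\frac{2\Psi\xi^2}{U^2}\\
&\leq4^kc_k\Bigl(-\frac17+\frac8{100}+\frac1{100}+\frac2{100^2}\Bigr)<0.
\end{align*}
It follows that the difference between $\Psi/U$ and an affine function never has a local minimum in $(0,1)$.
Since $\Psi/U$ is continuous, it is concave.
Its right derivative at $0$ is at most $\frac{c_0}{U(0)}(-\frac17+\frac1{100})<0$, so it is also decreasing.

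Let $\overline U:=\sup U<\infty$. The functions
\[ Z:=\frac{\overline U\Psi}U\qquad\text{and}\qquad
W:=\frac{\overline U\Psi}{1-\lambda}=\frac{\overline U}{1-\lambda}+\sum_k\frac{\overline Uc_k}{1-p_k\lambda} \]
satisfy the conditions of Lemma \ref{lem:quotient}, and $W/Z=w+\frac M{1-\lambda}$.
Subtracting $M$ from all payoffs in the resulting MDP proves Theorem \ref{thm:three}.

\section{Deterministic Markov Decision Processes}

In this section we construct the building blocks for Theorem \ref{thm:main}(c).
Let $X$ be a nonempty set of power series whose coefficients all belong to one finite set.
The \emph{tree} of $X$ is the following MDP.
Its states are the finite initial segments of the coefficient sequences of members of $X$, and it starts at the empty segment.
An action is a number that extends the current segment to another state. This number is paid and is appended to the segment.
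The tree has countably many states, finite action sets, and deterministic transitions.
Every member of $X$ is the payoff of a play, and every play agrees with members of $X$ on arbitrarily long initial segments.
Hence the value function of the tree is $\sup_{P\in X}P(\lambda)$.

\begin{lemma}\label{lem:tree}
Let $C>0$ and $\delta\in(0,1)$. Let $f:[0,1)\to\dR$ be convex, vanish on $[0,\delta]$, and satisfy $0\leq f(\lambda)\leq\frac C{1-\lambda}$.
Then $f$ is the value function of a tree whose payoffs are bounded by $836C$ in absolute value.
\end{lemma}

\begin{proof}
For a power series $P$, let $\|P\|_1$ and $\|P\|_\infty$ be the sum and the supremum of the absolute values of its coefficients.
Fix $\alpha\in[\delta,1)$ and write $\varepsilon:=1-\alpha$.
Let $t(\lambda):=f(\alpha)+\xi(\lambda-\alpha)$, where $\xi:=f'_+(\alpha)$.
Comparison with the chord over $[\alpha,\frac{1+\alpha}2]$ gives $0\leq\xi\leq4C/\varepsilon^2$. Set
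\[ x(\lambda):=\frac{1-\alpha^2}{1-\alpha\lambda},\qquad P_\alpha:=t\,x^2(2-x)^2. \]
On $[0,1)$ we have $0<x<2$, so that $0\leq x^2(2-x)^2\leq1$ and $P_\alpha\leq\max\{0,t\}\leq f$.
Since $x(\alpha)=1$, we have $P_\alpha(\alpha)=f(\alpha)$.

Now $\|x\|_1\leq2$ and $\|x\|_\infty\leq2\varepsilon$.
The identity $(\lambda-\alpha)x=(1-\alpha^2)(\lambda x-\alpha)$ gives $\|(\lambda-\alpha)x\|_1\leq6\varepsilon$,
whence $\|tx\|_1\leq26C/\varepsilon$. Therefore
\[ \|P_\alpha\|_\infty\leq\|tx\|_1\,\|x\|_\infty\,\|2-x\|_1^2\leq832C. \]

We next round the coefficients without changing the value at $\alpha$. Let
\[ \widetilde P_\alpha(\lambda):=P_\alpha(\lambda)-(\lambda-\alpha)^2\sum_{i=0}^\infty m_i\lambda^i,\qquad m_i\in[0,C]. \]
The coefficient of $\lambda^i$ in $\widetilde P_\alpha$ is $-\alpha^2m_i$ plus a number determined by $P_\alpha$ and $m_0,\dots,m_{i-1}$.
Since $\alpha\geq\delta$, we can choose the $m_i$ successively so that all coefficients are integer multiples of $\delta^2C$.
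Then $\|\widetilde P_\alpha\|_\infty\leq836C$, and $\widetilde P_\alpha\leq f$ with equality at $\alpha$.
The tree of $X:=\{0\}\cup\{\widetilde P_\alpha\colon\delta\leq\alpha<1\}$ is as required.
\end{proof}

\section{The Proof of Theorem \ref{thm:main}}

Part (a) follows from Theorems \ref{thm:necessary} and \ref{thm:three}.

For Part (b), consider $w(\lambda)=-(\lambda-\frac12)^2$.
Every polynomial is controlled by a multiple of $(2^{-k})$, so $w\in\calG$ by Lemma \ref{lem:control}.
Suppose that $w$ is the value function of an MDP with at most two states.
As in Section \ref{sec:necessary}, we may assume that some stationary strategy, with transition matrix $P$, is optimal at $\lambda=\frac12$.
By Cramer's rule its payoff is $\psi(\lambda)/\det(I-\lambda P)$, where $\psi$ is affine and the denominator is positive on $[0,1)$.
This payoff is at most $w$, so $\psi\leq0$ on $[0,1)$, and $\psi(\frac12)=0$. Hence $\psi$ vanishes identically.
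The strategy then yields more than $w(\lambda)$ for every $\lambda\neq\frac12$, a contradiction.

One direction of Part (c) is Proposition \ref{prop:easy}. For the other, let $w\in\calH$.
For $c$ and $C_0>0$ large enough, $f(\lambda):=w(\lambda)+\frac c{1-\lambda}$ is convex, nondecreasing, and between $0$ and $\frac{C_0}{1-\lambda}$.
In particular, $f$ is continuous at $0$ and $0\leq f'_+(0)<\infty$.
Let $\nu$ be the Stieltjes measure of $f'_+$ on $(0,1)$, and let $B_j:=(2^{-j-1},2^{-j}]\cap(0,1)$. Then
\[ f(\lambda)=f(0)+f'_+(0)\lambda+\sum_{j=0}^\infty f_j(\lambda),\qquad f_j(\lambda):=\int_{B_j}(\lambda-y)^+\,d\nu(y). \]
For $j\geq1$ set $C_j:=\nu(B_j)+2^{-j}$. Since $\nu((0,\frac12])$ is finite, so is $C:=\sum_{j\geq0}C_j$.
Every $f_j$ is convex, vanishes on $[0,2^{-j-1}]$, and lies between $0$ and $\frac{C_j}{1-\lambda}$.
By Lemma \ref{lem:tree}, $\frac C{C_j}f_j$ is the value function of a tree whose payoffs are bounded by $836C$.

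Take the disjoint union of these trees, and let $\mu$ select the root of tree $j$ with probability $C_j/C$.
In every tree add $f(0)$ to the payoffs of the first stage and $f'_+(0)$ to those of the second stage, and then subtract $c$ from all payoffs.
The resulting MDP has bounded payoffs, finite action sets, and deterministic transitions, and its value function is $w$.

\section{Final Remarks}

The three sets in the table are distinct. The function $\lambda^{3/2}/(1-\lambda)$ is in $\calG$ and is not piecewise rational.
To separate $\calG$ from $\calH$, let $t:=1-\ln(1-\lambda)$, $u:=t^{-3}\sin(t^2)$, and $w:=u/(1-\lambda)$.
Since $u$ and its first two derivatives in $t$ are bounded, $w'=O((1-\lambda)^{-2})$ and $w''=O((1-\lambda)^{-3})$, so that $w\in\calH$.
On the other hand, for large $k$ the interval $I_k$ contains a point where $\sin(t^2)=1$,
and there $\frac{d^2u}{d\lambda^2}\leq-\frac3{t(1-\lambda)^2}$.
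Every sequence that controls $u$ is thus at least of order $1/k$, and $w\notin\calG$.
Here $u$ is smooth, convergent, and of bounded variation, so these properties do not guarantee that a value function can be implemented with finitely many states.

The proof of Proposition \ref{prop:easy} uses only the boundedness of the expected stage payoffs.
Allowing an uncountable measurable state space therefore adds no value functions to $\calH$.

Lehrer, Solan, and Solan (2016) observe that in the finite model the initial state may be taken to be deterministic.
By Theorem \ref{thm:main}(a) the same is true for finitely many states and arbitrary action sets.
It is false for countably many states and finite action sets.
Indeed, if the initial state is given and has finitely many actions, then $w(\lambda)=\max_a(r_a+\lambda w_a(\lambda))$,
where each $w_a$ is in $\calH$ and hence is Lipschitz near $0$.
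Thus $w(\lambda)=w(0)+w'_+(0)\lambda+O(\lambda^2)$, which excludes the function $\lambda^{3/2}\in\calH$.

\end{document}
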